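\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bk}{\mathbf k}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bT}{\mathbf T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M_+}
\newcommand{\rM}{\mathrm M}
\newcommand{\rK}{\mathrm K}
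\newcommand{\USOT}{\mathrm{USOT}}
\newcommand{\WFR}{\mathrm{WFR}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Sharp Single-Space Reductions of Unbalanced Synchronized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unbalanced synchronized optimal transport charges one evolving measure for the motion and growth that it induces in several spaces. We determine when this problem reduces to a local Wasserstein--Fisher--Rao problem on one space, and how much is lost when it does not. For any number of spaces and arbitrary continuous Markov kernels, we prove an exact single-space formulation with a Hamilton--Jacobi dual, identify the Onsager operator, and characterize all local upper bounds. For embeddings and Lipschitz kernels with densities, we find the largest growth weight that a local lower bound can have, and all lower bounds with that weight. It follows that the Monge reduction stated by Cang, Wang, Wei and Zhao holds if and only if the primary space is one-dimensional or the embedding multiplies all lengths by one constant. For every other embedding it is an upper bound, and it becomes a lower bound when its kinetic term is multiplied by
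$(c_1+c_2s_-s_+)^2/\big((c_1+c_2s_-^2)(c_1+c_2s_+^2)\big)$.
Here $c_1,c_2$ are the weights of the spaces and $s_\pm$ are the extreme singular values of the Jacobian. This factor is optimal for each such embedding.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Optimal transport (OT) compares two measures through the least cost of rearranging one into the other \cite{Villani}. For the quadratic cost, Benamou and Brenier expressed this value as a least kinetic energy \cite{BB}. Adding a growth term gives the Wasserstein--Fisher--Rao (WFR), or Hellinger--Kantorovich, distance between measures of different masses \cite{CPSV,KMV,LMS}. These actions are \emph{local}: the integrand at a point involves only the density, the velocity and the growth rate at that point. Proximal splitting solvers depend on this structure \cite{PPO}.

A system such as a cell population is often recorded in several feature spaces. Cang and Zhao \cite{CZ} proposed to minimize a weighted sum of the kinetic energies induced in all of them. Cang, Wang, Wei and Zhao \cite{CWWZ} added growth, and called the model unbalanced synchronized optimal transport (UnSyncOT). Their main result is a reduction to one space, in two forms. When the spaces are linked by an embedding $\bT$ (Monge form), \cite[Theorem 3.1]{CWWZ} states that UnSyncOT is a local WFR problem with a modified ground metric. When they are linked by a Markov kernel (Kantorovich form), \cite[Theorem 3.4]{CWWZ} gives a nonlocal action and bounds it by a multiple of the WFR action. The multiple involves an operator norm along the curve, which is not evaluated. The Onsager operator in this form is left open \cite[Remark 3.6]{CWWZ}.

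The Monge reduction, like its balanced version \cite[Theorem 3.1]{CZ}, rests on the relation $\bv\circ\bT=(\nabla\bT)\bu$ between the two velocities. The continuity equation, however, determines a flux only up to a divergence-free field, and the image of a gradient field need not be a gradient \cite{LS}. The relation is therefore an additional constraint, and it changes the value (Example \ref{ex:fourier}). The later paper \cite{WZNC} includes this constraint in the definition, so the reduction is valid for the model used there. To our knowledge the two models have not been compared.

In this work we correct the reduction and make it sharp, on bounded domains and for any number of spaces. (I) For arbitrary continuous kernels and arbitrary measures we prove an exact single-space formulation, existence of minimizers and duality, and we find the Onsager operator (Theorem \ref{thm:exact}, Corollary \ref{cor:onsager}). (II) In the same generality we characterize the local WFR problems that bound UnSyncOT from above (Theorem \ref{thm:upper}). This replaces the operator norm in \cite[Theorem 3.4]{CWWZ} by an optimal matrix field that depends only on the kernel. (III) For embeddings and Lipschitz kernels with densities we characterize the local lower bounds with maximal growth weight (Theorem \ref{thm:lower}). This is the main step. In dimension at least two, the best lower bounds form a family indexed by one probability vector, which cannot vary in space. (IV) We deduce exactly when a local reduction exists, and the optimal loss for each embedding (Corollaries \ref{cor:rigid} and \ref{cor:monge}).

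Several ingredients come from earlier work. The duality in (I) extends the Hamilton--Jacobi duality of \cite[Section 8.4]{LMS}. The link between gradient estimates and transport bounds in (II) is the idea of Kuwada \cite{Kuwada}, carried to the unbalanced setting in \cite{LMS,LuS,BE}. Those papers compare distances between endpoints, while here a single curve must serve all spaces. The matrix field in (II) is built from the Wasserstein information matrix of \cite{CL,LZ}. The Monge upper bound is a continuum analogue of the concavity of network resistance \cite{SH}, and the matrices in (III) are parallel sums \cite{AD}.

\section{Notations and Background of Synchronized Optimal Transport}

\subsection{Spaces and Kernels}

The primary space $X\subset\bbR^m$ is a convex body, that is, a compact convex set with nonempty interior. An \emph{embedding} is an injective $C^1$ map whose differential is injective at every point. A secondary space $Y$ is a convex body or the image of one under an embedding. In the second case $C^1(Y)$ is defined through the embedding, gradients are tangential, and vector fields are tangent. The finite nonnegative measures on $X$ form the set $\cM(X)$. We write $\|\be\|_{\bB}^2=\be^{\mathrm T}\bB\be$ and order symmetric matrices as quadratic forms.

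A \emph{kernel} is a weakly continuous map $\bx\mapsto\pi_\bx$ from $X$ to the probability measures on $Y$. It acts on measures and functions by
\[
\cT\rho=\int_X\pi_\bx\,d\rho(\bx),\qquad \cT^*\psi(\bx)=\int_Y\psi\,d\pi_\bx .
\]
We call the kernel \emph{Lipschitz} if there is $L<\infty$ such that, for every $\psi\in C^1(Y)$, the function $\cT^*\psi$ is Lipschitz and
\begin{align}\label{eq:lip}
\|\nabla\cT^*\psi\|^2\le L^2\,\cT^*\|\nabla\psi\|^2\quad\text{a.e. in }X.
\end{align}
The name reflects the duality between such estimates and Lipschitz bounds in the $2$-Wasserstein distance \cite{Kuwada}, which we do not use.

For such a kernel, $\cT^*\psi$ has Lipschitz constant at most $L\|\nabla\psi\|_\infty$. Since $C^1(Y)$ is separable, there is one null set outside which all the functions $\cT^*\psi$ are differentiable and satisfy \eqref{eq:lip}. At such a point $\bx$, the Riesz theorem gives for each $\be\in\bbR^m$ a unique field $V_\bx\be$ in the $L^2(\pi_\bx)$-closure of the gradients such that
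\begin{align}\label{eq:V}
\be\cdot\nabla\cT^*\psi(\bx)=\int_Y\nabla\psi\cdot V_\bx\be\,d\pi_\bx,\qquad\psi\in C^1(Y).
\end{align}
This field is linear in $\be$. Orthonormalizing a fixed dense sequence of gradients shows that it can be taken jointly measurable in $(\bx,\by)$. The \emph{Wasserstein information matrix} $\bG(\bx)$ is defined by
\begin{align}\label{eq:G}
\|\be\|^2_{\bG(\bx)}=\int_Y\|V_\bx\be\|^2d\pi_\bx
=\sup_{\psi\in C^1(Y)}\Big\{2\be\cdot\nabla\cT^*\psi(\bx)-\cT^*\|\nabla\psi\|^2(\bx)\Big\}.
\end{align}
The least constant in \eqref{eq:lip} satisfies $L^2=\operatorname{ess\,sup}_X\|\bG\|$, with the operator norm.

Two classes of kernels correspond to the two forms in \cite{CWWZ}.
\begin{itemize}
\item \emph{Monge form}: $\pi_\bx=\delta_{\bT(\bx)}$ for an embedding $\bT$, and $Y=\bT(X)$. Here $\cT^*$ maps $C^1(Y)$ onto $C^1(X)$, and
\begin{align}\label{eq:mongeG}
\bG=(\nabla\bT)^{\mathrm T}\nabla\bT,\qquad \cT^*\|\nabla\psi\|^2=\|\nabla\cT^*\psi\|_{\bG^{-1}}^2 .
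\end{align}
\item \emph{Kantorovich form}: $Y$ is a convex body and $\pi_\bx=\pi(\bx,\by)d\by$ for a measurable density $\pi$. If $\pi$ is positive and $C^1$, the kernel is Lipschitz by the Poincar\'e inequality on $Y$.
\end{itemize}

\subsection{Review of Local and Synchronized Transport}

Fix $\alpha>0$ and $\beta\ge0$. A weakly continuous curve $\xi_t\in\cM(Y)$ and fields $\bv,h\in L^2(\xi_tdt)$ solve the \emph{continuity equation} $\partial_t\xi+\alpha\nabla\cdot(\xi\bv)=\beta\xi h$ if
\begin{align}\label{eq:CE}
\int\psi(1,\cdot)\,d\xi_1-\int\psi(0,\cdot)\,d\xi_0=\int_0^1\!\!\int\big(\partial_t\psi+\alpha\nabla\psi\cdot\bv+\beta\psi h\big)d\xi_tdt
\end{align}
for all $\psi\in C^1([0,1]\times Y)$. This includes the no-flux boundary condition.

A \emph{local pair} $(\bB,b)$ consists of a continuous positive definite matrix field and a continuous positive function on $X$. It defines
\[
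\WFR^2_{\bB,b}(\bar\rho_0,\bar\rho_1)=\inf\int_0^1\!\!\int_X\big(\alpha\|\bu\|_\bB^2+\beta b\,g^2\big)d\rho_tdt,
\]
the infimum being over solutions $(\rho,\bu,g)$ of the continuity equation on $X$ with endpoints $\bar\rho_0,\bar\rho_1$. The usual distance is $\WFR_X=\WFR_{\bI,1}$. We put
\[
R(\phi)=\alpha\|\nabla\phi\|^2_{\bB^{-1}}+\beta\phi^2/b .
\]
When $\beta=0$, all growth fields are set to zero and all conditions on $b$ are to be omitted.

Now take kernels $\cT_i$ from $X$ to $Y_i$, $i=1,\dots,d$, where $Y_1=X$ and $\cT_1$ is the identity. Take weights $c_i>0$ with sum one. The UnSyncOT problem is
\begin{align}\label{eq:USOT}
\USOT(\bar\rho_0,\bar\rho_1)=\inf\sum_{i=1}^dc_i\int_0^1\!\!\int_{Y_i}\big(\alpha\|\bv_i\|^2+\beta h_i^2\big)d\xi_{i,t}\,dt .
\end{align}
Here $\rho_t$ joins $\bar\rho_0$ to $\bar\rho_1$, each triple $(\xi_i,\bv_i,h_i)$ solves the continuity equation, and
\begin{align}\label{eq:sync}
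\xi_{i,t}=\cT_i\rho_t,\qquad h_i\,\xi_{i,t}=\cT_i(h_1\rho_t).
\end{align}
For $d=2$ these are the Monge and Kantorovich problems of \cite[Sections 3.1 and 3.2]{CWWZ}, posed for general measures. If all kernels are Lipschitz, with information matrices $\bG_1=\bI,\bG_2,\dots,\bG_d$, we set
\[
\bA=\sum_{i=1}^dc_i\bG_i .
\]
An inequality between $\USOT$ and $\WFR^2_{\bB,b}$ written without endpoints is meant for all endpoints.

In this notation, \cite[Theorem 3.1]{CWWZ} states that $\USOT=\WFR^2_{\bA,1}$ in Monge form. In Kantorovich form, the estimate in \cite[Theorem 3.4]{CWWZ} is
\begin{align}\label{eq:old}
c_1\WFR_X^2+c_2\WFR_{Y_2}^2(\cT_2\bar\rho_0,\cT_2\bar\rho_1)\le\USOT\le\max\{1,c_1+c_2\Lambda^2\}\WFR_X^2,
\end{align}
where $\Lambda$ is the essential supremum, along the curve, of the norm of $\cT_2$ between Wasserstein tangent spaces. Neither statement is used in our proofs. We need only the following standard fact about short curves.

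\begin{lemma}\label{lem:short}
(a) Let $(\rho^n,\bu^n,g^n)$ solve the continuity equation on $X$. If $\rho^n_0\to\rho$ weakly and $E_n=\int_0^1\!\int(\alpha\|\bu^n\|^2+\beta|g^n|^2)d\rho_t^ndt\to0$, then $\int_0^1\rho^n_tdt\to\rho$ weakly.

(b) Let $\sigma$ be a signed measure. If $\bar\rho_0^\eps\to\rho$ weakly and $\bar\rho_1^\eps=\bar\rho_0^\eps+\eps\sigma\ge0$, then for $\phi\in C^1(X)$,
\[
\liminf_{\eps\downarrow0}\eps^{-2}\WFR^2_{\bB,b}(\bar\rho_0^\eps,\bar\rho_1^\eps)\ge2\int\phi\,d\sigma-\int R(\phi)\,d\rho .
\]
\end{lemma}

\begin{proof}
Let $M_n=\max_t\rho_t^n(X)$. The equation and the Cauchy--Schwarz inequality give
\[
\Big|\int\phi\,d(\rho_t^n-\rho_0^n)\Big|\le C\|\phi\|_{C^1}(M_nE_n)^{1/2}.
\]
The choice $\phi=1$ shows that $M_n$ is bounded, and (a) follows.

For any curve joining the endpoints in (b), Young's inequality gives
\begin{align*}
2\eps^2\!\int\phi\,d\sigma&=2\eps\int_0^1\!\!\int(\alpha\nabla\phi\cdot\bu+\beta\phi g)\,d\rho_tdt\\
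&\le\int_0^1\!\!\int\big(\alpha\|\bu\|_\bB^2+\beta bg^2+\eps^2R(\phi)\big)d\rho_tdt .
\end{align*}
If the lower limit is finite, choose curves that are optimal up to $\eps^3$ along a sequence realizing it, and apply (a) to the last term.
\end{proof}

\section{Exact Single-Space Formulation}

Each space has its own velocity in \eqref{eq:USOT}, so the dual problem has a potential on each space. In this section the kernels are arbitrary.

\begin{definition}[Splitting]
A splitting is a tuple $\omega=(\psi_i,\chi_i)_{i=1}^d$, with $\psi_i\in C^1(Y_i)$ and $\chi_i\in C(Y_i)$, such that $\sum_i\cT_i^*\psi_i=\sum_i\cT_i^*\chi_i$. Its potential and Hamiltonian are the continuous functions on $X$
\[
\Phi_\omega=\sum_i\cT_i^*\psi_i,\qquad H_\omega=\sum_ic_i^{-1}\cT_i^*\big(\alpha\|\nabla\psi_i\|^2+\beta\chi_i^2\big).
\]
Time-dependent splittings are defined in the same way on $[0,1]\times Y_i$, with spatial gradients.
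\end{definition}

Splittings form a vector space, on which $\Phi_\omega$ is linear and $H_\omega$ is pointwise convex. Let $\rho\in\cM(X)$, $\xi_i=\cT_i\rho$, and let $\sigma$ be a linear functional on the potentials, for instance a signed measure. As in \cite[Corollary 3.5]{CWWZ}, the \emph{dissipation potential} $\Psi_\rho(\sigma)$ is the infimum of $\sum_ic_i\int(\alpha\|\bv_i\|^2+\beta h_i^2)d\xi_i$ subject to
\begin{align}\label{eq:static}
\langle\sigma,\cT_i^*\psi\rangle=\int(\alpha\nabla\psi\cdot\bv_i+\beta\psi h_i)\,d\xi_i\quad\text{for all }\psi\in C^1(Y_i),\qquad h_i\xi_i=\cT_i(h_1\rho).
\end{align}

\begin{lemma}\label{lem:riesz}
We have $\Psi_\rho(\sigma)=\sup_\omega\{2\langle\sigma,\Phi_\omega\rangle-\int H_\omega d\rho\}$. The infimum defining $\Psi_\rho(\sigma)$ is attained when it is finite.
\end{lemma}

\begin{proof}
The constraints \eqref{eq:static} are equivalent to
\begin{align}\label{eq:one}
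\langle\sigma,\Phi_\omega\rangle=\sum_i\int(\alpha\nabla\psi_i\cdot\bv_i+\beta\chi_ih_i)\,d\xi_i\quad\text{for every splitting }\omega .
\end{align}
To obtain \eqref{eq:one}, sum \eqref{eq:static} over $i$ and use
$\sum_i\int\psi_ih_id\xi_i=\int\Phi_\omega h_1d\rho=\sum_i\int\chi_ih_id\xi_i$.
Conversely, the splitting whose only nonzero entries are $\psi_i=\chi_i=\psi$ gives the first constraint. For $i\ge2$ and $\beta>0$, the splitting whose only nonzero entries are $\chi_i=\chi$ and $\chi_1=-\cT_i^*\chi$ gives the second.

Consider the Hilbert space of tuples $(\bp_i,q_i)_i$ with squared norm $\sum_ic_i^{-1}\int(\alpha\|\bp_i\|^2+\beta q_i^2)d\xi_i$. The element $(\nabla\psi_i,\chi_i)_i$ has squared norm $\int H_\omega d\rho$. The element $(c_i\bv_i,c_ih_i)_i$ has squared norm equal to the cost. Their inner product is the right side of \eqref{eq:one}. By the Riesz theorem, admissible fields exist exactly when $\omega\mapsto\langle\sigma,\Phi_\omega\rangle$ is bounded for the seminorm $(\int H_\omega d\rho)^{1/2}$. The least cost is then attained and equals the squared norm of this functional, which is the stated supremum. Otherwise both sides are infinite.
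\end{proof}

Fix the endpoints. For a time-dependent splitting and for $\mu\in\cM([0,1]\times X)$, set
\begin{align*}
\ell(\omega)&=\int\Phi_\omega(1,\cdot)\,d\bar\rho_1-\int\Phi_\omega(0,\cdot)\,d\bar\rho_0,\\
\mathcal A(\mu)&=\sup_\omega\Big\{2\ell(\omega)-\int(2\partial_t\Phi_\omega+H_\omega)\,d\mu\Big\}.
\end{align*}

\begin{theorem}\label{thm:exact}
For every weakly continuous curve $\rho_t$ from $\bar\rho_0$ to $\bar\rho_1$, the least action in \eqref{eq:USOT} over all admissible fields is $\mathcal A(\rho_tdt)$. Moreover,
\begin{align}\label{eq:dual}
\USOT(\bar\rho_0,\bar\rho_1)=\min_\mu\mathcal A(\mu)=\sup\big\{2\ell(\omega)\ \big|\ 2\partial_t\Phi_\omega+H_\omega\le0\text{ on }[0,1]\times X\big\},
\end{align}
and \eqref{eq:USOT} has a minimizer whenever its value is finite.
\end{theorem}

\begin{proof}
Repeat the proof of Lemma \ref{lem:riesz} on $[0,1]\times X$, with the measure $\mu$ and the functional $\ell(\omega)-\int\partial_t\Phi_\omega d\mu$. It shows that $\mathcal A(\mu)$ is the least action of fields satisfying \eqref{eq:CE} and \eqref{eq:sync}, with $\mu$ in place of $\rho_tdt$ and with boundary values $\cT_i\bar\rho_0,\cT_i\bar\rho_1$. This least action is attained when finite. The first assertion follows.

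Suppose that $\mathcal A(\mu)<\infty$. Testing the equation for $i=1$ with $\int_0^t\eta$, where $\eta\in C([0,1])$, gives $|\int\eta\,d\mu|\le C\|\eta\|_{L^1(0,1)}$. Hence $\mu=\rho_tdt$ with bounded masses. For $\phi\in C^1(X)$, the function $t\mapsto\int\phi\,d\rho_t$ agrees a.e. with an absolutely continuous function that has the prescribed end values. Its derivative is bounded by $\|\phi\|_{C^1}$ times a fixed integrable function. A countable dense set of $\phi$ now yields a weakly continuous version of $\rho_t$ with the correct endpoints. Thus $\USOT=\inf_\mu\mathcal A(\mu)$.

Let $S$ be the supremum in \eqref{eq:dual}. Clearly $\mathcal A(\mu)\ge S\ge0$ for every $\mu$, so we may assume $S<\infty$. We use the Lagrange multiplier theorem \cite[Section 8.3, Theorem 1]{Luenberger}. It states that if a convex program has finite value, and its constraint map takes some value in the interior of the negative cone of an ordered normed space, then some positive continuous multiplier makes the unconstrained Lagrangian problem have the same value. Here the space is $C([0,1]\times X)$. The splitting $\psi_1=\chi_1=-\eps t$, with all other entries zero, has $2\partial_t\Phi_\omega+H_\omega\le-2\eps+\beta\eps^2/c_1<0$ for small $\eps>0$. The multiplier is therefore a measure $\mu\ge0$ with $\mathcal A(\mu)=S$.
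\end{proof}

The Onsager operator $\mathbb K(\rho)$ is the symmetric operator whose quadratic form is the conjugate $\sup_\sigma\{2\langle\sigma,\Phi\rangle-\Psi_\rho(\sigma)\}$. The next formula supplies the case left open in \cite[Remark 3.6]{CWWZ}.

\begin{corollary}\label{cor:onsager}
For every potential $\Phi$,
\[
\langle\Phi,\mathbb K(\rho)\Phi\rangle=\alpha\inf_{\sum\cT_i^*\psi_i=\Phi}\ \sum_i\frac1{c_i}\int\|\nabla\psi_i\|^2d\cT_i\rho\ +\ \beta\inf_{\sum\cT_i^*\chi_i=\Phi}\ \sum_i\frac1{c_i}\int\chi_i^2\,d\cT_i\rho .
\]
\end{corollary}

\begin{proof}
The right side $Q(\Phi)$ is the square of a quotient of a Hilbert seminorm, so it is a quadratic form. Lemma \ref{lem:riesz} says that $\Psi_\rho$ is the conjugate of $Q$. Hence $2\langle\sigma,\Phi\rangle-\Psi_\rho(\sigma)\le Q(\Phi)$, with equality for $\sigma=Q(\Phi,\cdot)$.
\end{proof}

\section{Optimal Local Bounds for Unbalanced Synchronized Optimal Transport}

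\subsection{Local Upper Bounds}

\begin{theorem}\label{thm:upper}
Let the kernels be arbitrary and let $(\bB,b)$ be a local pair. Then $\USOT\le\WFR^2_{\bB,b}$ if and only if every kernel is Lipschitz, $\bB\ge\bA$ almost everywhere, and $b\ge1$.
\end{theorem}

\begin{proof}
For $\psi_i\in C^1(Y_i)$ write $\Phi=\sum_i\cT_i^*\psi_i$ and $E=\sum_ic_i^{-1}\cT_i^*\|\nabla\psi_i\|^2$. If the kernels are Lipschitz, \eqref{eq:G} gives $\|\be\|_\bA^2=\sup_{(\psi_i)}\{2\be\cdot\nabla\Phi-E\}$. So, outside a fixed null set,
\begin{align}\label{eq:equiv}
\bA(\bx)\le\bB(\bx)\iff\|\nabla\Phi(\bx)\|^2_{\bB(\bx)^{-1}}\le E(\bx)\ \text{ for all }(\psi_i).
\end{align}

\emph{Sufficiency.} Every splitting satisfies $\Phi_\omega^2\le\sum_ic_i^{-1}\cT_i^*\chi_i^2$, by the Cauchy--Schwarz and Jensen inequalities. Together with \eqref{eq:equiv} and $b\ge1$, this gives $R(\Phi_\omega)\le H_\omega$ a.e. If $\omega$ is feasible in \eqref{eq:dual}, then $\Phi=\Phi_\omega$ is Lipschitz in $\bx$ uniformly in $t$, and $2\partial_t\Phi+R(\Phi)\le0$ for every $t$ and a.e. $\bx$.

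Let $k$ be a smooth probability density supported in the interior of $X$, and put
\[
\Phi^\eps(t,\bx)=\int\Phi\big(t,(1-\eps)\bx+\eps\bx'\big)k(\bx')\,d\bx' .
\]
This function is $C^1$ and converges uniformly to $\Phi$. Jensen's inequality and the uniform continuity of $\bB$ and $b$ give $2\partial_t\Phi^\eps+R(\Phi^\eps)\le o(1)$ uniformly. Test the continuity equation of any $(\rho,\bu,g)$ with $\Phi^\eps$, apply Young's inequality, and let $\eps\to0$. We obtain
\[
2\ell(\omega)\le\int_0^1\!\!\int(\alpha\|\bu\|_\bB^2+\beta bg^2)\,d\rho_tdt .
\]
The bound follows from \eqref{eq:dual}.

\emph{Necessity.} Fix $\bx\in X$ and a time-independent splitting $\omega$. Let $\bar\rho_1$ vary so that $\WFR_{\bB,b}(\delta_\bx,\bar\rho_1)\to0$, and let $\rho_t$ be a minimizer for $\USOT(\delta_\bx,\bar\rho_1)$. The time-dependent form of \eqref{eq:one}, the Cauchy--Schwarz inequality and Lemma \ref{lem:short}(a) give
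\begin{align}
\Big|\int\Phi_\omega\,d(\bar\rho_1-\delta_\bx)\Big|^2&\le\USOT(\delta_\bx,\bar\rho_1)\int_0^1\!\!\int H_\omega\,d\rho_tdt\notag\\
&\le\big(H_\omega(\bx)+o(1)\big)\WFR^2_{\bB,b}(\delta_\bx,\bar\rho_1).\label{eq:slope}
\end{align}
Given $(\psi_i)$, add a constant to $\psi_1$ so that $\Phi(\bx)=0$. Take $\chi_1=\Phi$ and $\chi_i=0$ for $i\ge2$, so that $H_\omega(\bx)=\alpha E(\bx)$. Motion along a segment gives $\WFR^2_{\bB,b}(\delta_\bx,\delta_{\bx'})\le(1+o(1))\|\bx'-\bx\|^2_{\bB(\bx)}/\alpha$. Thus
\[
\limsup_{\bx'\to\bx}\frac{|\Phi(\bx')-\Phi(\bx)|^2}{\|\bx'-\bx\|^2_{\bB(\bx)}}\le E(\bx)\quad\text{for every }\bx\in X.
\]
A function with bounded pointwise slope on a convex set is Lipschitz. So $\Phi$ is Lipschitz, and $\|\nabla\Phi\|^2_{\bB^{-1}}\le E$ at all interior points of differentiability. Taking a single nonzero $\psi_i$ shows that each kernel is Lipschitz. Then \eqref{eq:equiv} gives $\bA\le\bB$ a.e.

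If $\beta>0$, take $\psi_i=\chi_i=c_i$, so that $\Phi_\omega=1$ and $H_\omega=\beta$. Linear growth gives $\WFR_{\bB,b}^2(\delta_\bx,(1+\eps)\delta_\bx)\le b(\bx)\eps^2/\beta$, and \eqref{eq:slope} yields $b(\bx)\ge1$.
\end{proof}

\subsection{Local Lower Bounds}

Throughout this subsection we make the following assumption.
\begin{itemize}
\item[(H)] The indices are divided into $I_\rM\ni1$ and $I_\rK$. The kernels in $I_\rM$ are of Monge form, with embeddings $\bT_i$. The kernels in $I_\rK$ are Lipschitz and of Kantorovich form.
\end{itemize}
For a real vector $\lambda=(\lambda_i)_{i\in I_\rM}$ with sum one, define
\begin{align}\label{eq:Alambda}
c_\rM=\sum_{i\in I_\rM}c_i,\qquad\bA_\rM=\sum_{i\in I_\rM}c_i\bG_i,\qquad
\bA_\lambda=\Big(\sum_{i\in I_\rM}\frac{\lambda_i^2}{c_i}\bG_i^{-1}\Big)^{-1}.
\end{align}
Given vectors $\bu_i\in\bbR^m$, put $\bu=\sum\lambda_i\bu_i$ and $\bp=\bA_\lambda\bu$. Expanding the squares gives
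\begin{align}\label{eq:square}
\sum_{i\in I_\rM}c_i\|\bu_i\|^2_{\bG_i}-\|\bu\|^2_{\bA_\lambda}=\sum_{i\in I_\rM}c_i^{-1}\|c_i\bG_i\bu_i-\lambda_i\bp\|^2_{\bG_i^{-1}}\ge0 .
\end{align}
Taking all $\bu_i$ equal shows that $\bA_\lambda\le\bA_\rM$.

Averaging the velocities with constant weights $\lambda_i$ will give a lower bound with ground metric $\bA_\lambda$. Two lemmas show that nothing better is possible. The first turns a lower bound into a nearly pointwise statement about splittings.

\begin{lemma}\label{lem:separate}
Suppose that $\WFR^2_{\bB,b}\le\USOT$. For every $\phi\in C^1(X)$,
\[
\inf_\omega\Big\{\|\Phi_\omega-\phi\|_{L^1(X)}+\big\|(H_\omega-R(\phi))_+\big\|_{L^1(X)}\Big\}=0 .
\]
\end{lemma}

\begin{proof}
The pairs $(\Phi_\omega,H_\omega+w)$ with $0\le w\in L^1(X)$ form a convex subset of $L^1(X)^2$. It suffices to show that $(\phi,R(\phi))$ lies in its closure. Otherwise the Hahn--Banach theorem gives $\sigma,\rho\in L^\infty(X)$ with
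\begin{align}\label{eq:sep}
\int\big(2\sigma\phi-\rho R(\phi)\big)d\bx>\sup_{\omega,w}\int\big(2\sigma\Phi_\omega-\rho(H_\omega+w)\big)d\bx .
\end{align}
This forces $\rho\ge0$. By Lemma \ref{lem:riesz}, the right side is $\Psi_\rho(\sigma)$, and it is attained by some fields $(\bv_i,h_i)$.

Consider the curve $\rho_t^\eps=\rho+\eps((1-t)\sigma_-+t\sigma_+)$. In $Y_i$ use the time-independent flux $\eps\bv_i\,\cT_i\rho$ and source $\eps h_i\,\cT_i\rho$. They are admissible by \eqref{eq:static}. Since $\cT_i\rho_t^\eps\ge\cT_i\rho$, their action is at most $\eps^2\Psi_\rho(\sigma)$. Hence
\[
\WFR^2_{\bB,b}(\rho_0^\eps,\rho_1^\eps)\le\USOT(\rho_0^\eps,\rho_1^\eps)\le\eps^2\Psi_\rho(\sigma).
\]
By Lemma \ref{lem:short}(b), this contradicts \eqref{eq:sep}.
\end{proof}

We apply this to a function that drops from one to zero across a thin layer around a hypersurface. Each space takes a share of the drop. The next lemma shows that spaces of Kantorovich form take none, and that the other shares can vary along the hypersurface only if the growth weight is lowered. Write $\bx=(\bz,x_m)$. When $m=1$, the set $U$ below is a single point of measure one.

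\begin{lemma}\label{lem:layer}
Suppose that $\WFR^2_{\bB,b}\le\USOT$. Let $U\subset\bbR^{m-1}$ be bounded, open and convex. Let $f\in C^\infty(\bbR^{m-1})$ have its graph over $\overline U$ in the interior of $X$, and put $\nu=(-\nabla f,1)$. For almost every $a$ near $0$ the following holds, with all coefficients evaluated at $(\bz,f(\bz)+a)$. The number
\[
D=\beta\int_U\Big(\frac1b-\frac1{c_\rM}\Big)d\bz
\]
is nonnegative. There are $\lambda_i\in H^1(U)$, $i\in I_\rM$, with sum one, such that $\|\nabla\lambda_i\|^2_{L^2(U)}\le CD$ for a finite constant $C$, and
\begin{align}\label{eq:layer}
\sum_{i\in I_\rM}\frac{\lambda_i(\bz)^2}{c_i}\|\nu(\bz)\|^2_{\bG_i^{-1}}\le\|\nu(\bz)\|^2_{\bB^{-1}}\quad\text{for a.e. }\bz\in U.
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $a$ and of the splittings.} For $i\in I_\rK$, let $V_i(\bx,\by)$ be the field in \eqref{eq:V} for the last coordinate direction. Set
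\[
w_{i,n}(\bx)=\int_{\{\|V_i\|>n\}}\|V_i\|^2\pi_i(\bx,\by)\,d\by,\qquad W_{i,n}(a)=\int_Uw_{i,n}(\bz,f(\bz)+a)\,d\bz .
\]
The functions $w_{i,n}$ are uniformly bounded and tend to zero a.e. as $n\to\infty$. Therefore almost every $a$ has these three properties for all $i\in I_\rK$:
\begin{itemize}
\item $W_{i,n}(a)\to0$ as $n\to\infty$;
\item $a$ is a Lebesgue point of $W_{i,n}$ for every integer $n$;
\item $a$ is a Lebesgue point of the Bochner integrable map $a\mapsto\pi_i((\bz,f(\bz)+a),\by)\in L^1(U\times Y_i)$.
\end{itemize}
Fix such an $a$ and absorb it into $f$.

For small $\delta>0$, choose a smooth nonincreasing $\theta_\delta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\theta_\delta'|\le1+\delta$. Apply Lemma \ref{lem:separate} to
\[
\phi(\bx)=\theta_\delta\big((x_m-f(\bz))/\delta\big),
\]
and take a splitting $\omega=(\psi_i,\chi_i)$ with error below $\delta^2$. We suppress its dependence on $\delta$. Unless stated otherwise, limits are taken as $\delta\to0$.

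For a function $F$ on $X$, write $[F](\bz,\tau)=F(\bz,f(\bz)+\delta\tau)$ on $\Omega=U\times(-1,2)$. Divide $\Omega$ into the layers
\[
\Omega_-=U\times(-1,0),\qquad\Omega_0=U\times(0,1),\qquad\Omega_+=U\times(1,2).
\]
Since $\|[F]\|_{L^1(\Omega)}\le\delta^{-1}\|F\|_{L^1(X)}$, the following relations hold with errors that tend to zero in $L^1$:
\begin{align}
&[\Phi_\omega]=1+o(1),\quad[H_\omega]\le\beta/b+o(1)&&\text{on }\Omega_-,\label{eq:minus}\\
&\delta^2[H_\omega]\le\alpha\|\nu\|^2_{\bB^{-1}}+o(1)&&\text{on }\Omega_0,\label{eq:zero}\\
&[\Phi_\omega]=o(1),\quad[H_\omega]=o(1)&&\text{on }\Omega_+.\label{eq:plus}
\end{align}
Put $\phi_i=\cT_i^*\psi_i$ and $E=\sum_ic_i^{-1}\cT_i^*\|\nabla\psi_i\|^2$. Each $\phi_i$ is Lipschitz, and \eqref{eq:lip} gives
\begin{align}\label{eq:gradE}
\|\nabla\phi_i\|^2\le CE\le CH_\omega/\alpha\quad\text{a.e.}
\end{align}

\emph{Step 2: the spaces of Kantorovich form.} Let $i\in I_\rK$. By the choice of $a$,
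\[
\eta_\delta:=\int_\Omega\int_{Y_i}\big|\pi_i((\bz,f(\bz)+\delta\tau),\by)-\pi_i((\bz,f(\bz)),\by)\big|\,d\by\,d\bz\,d\tau\to0 .
\]
Let $\Omega'$ be $\Omega_-$ or $\Omega_0$. Subtract from the rescaled density on $\Omega'$ its value at the corresponding point of $\Omega_+$, and take the positive part. This remainder is bounded by the density on $\Omega'$, and its integral is at most $\eta_\delta$. By the Cauchy--Schwarz inequality, every $0\le q\in C(Y_i)$ satisfies
\[
\int_{\Omega'}[\cT_i^*q]\le\int_{\Omega_+}[\cT_i^*q]+\eta_\delta^{1/2}\Big(\int_{\Omega'}[\cT_i^*q^2]\Big)^{1/2}.
\]
Use this on $\Omega_-$ with $q=|\chi_i|$, and on $\Omega_0$ with $q=\delta\|\nabla\psi_i\|$. By \eqref{eq:minus}--\eqref{eq:plus},
\begin{align}\label{eq:blind}
\beta\int_{\Omega_-}[\cT_i^*|\chi_i|]\to0,\qquad\delta\int_{\Omega_0}[\cT_i^*\|\nabla\psi_i\|]\to0 .
\end{align}
Splitting the integral \eqref{eq:V} at $\|V_i\|=n$ gives
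\[
|\partial_m\phi_i|\le n\,\cT_i^*\|\nabla\psi_i\|+\big(w_{i,n}\,\cT_i^*\|\nabla\psi_i\|^2\big)^{1/2}.
\]
Since $\partial_\tau[\phi_i]=\delta[\partial_m\phi_i]$, relations \eqref{eq:zero} and \eqref{eq:blind} imply $\limsup\int_{\Omega_0}|\partial_\tau[\phi_i]|\le CW_{i,n}(0)^{1/2}$, with $C$ independent of $n$. Letting $n\to\infty$, we obtain
\begin{align}\label{eq:nodrop}
\partial_\tau[\phi_i]\to0\quad\text{in }L^1(\Omega_0),\qquad i\in I_\rK .
\end{align}

\emph{Step 3: the energy in $\Omega_-$.} Suppose $\beta>0$, and let $S=\sum_{i\in I_\rM}\cT_i^*\chi_i$. By \eqref{eq:minus} and \eqref{eq:blind}, $[S]\to1$ in $L^1(\Omega_-)$. Also
\[
\sum_ic_i^{-1}\cT_i^*\chi_i^2\ge S^2/c_\rM\ge(2S-1)/c_\rM .
\]
Inserting this in \eqref{eq:minus} gives
\begin{align}\label{eq:budget}
\limsup\ \alpha\int_{\Omega_-}[E]\le D .
\end{align}
If $\beta=0$, this follows directly from \eqref{eq:minus}. In particular $D\ge0$.

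\emph{Step 4: the shares of the drop.} For $i=1,\dots,d$, define
\[
J_i(\bz)=\int_{-1}^0[\phi_i]\,d\tau-\int_1^2[\phi_i]\,d\tau .
\]
By \eqref{eq:minus}--\eqref{eq:gradE}, $\partial_\tau[\phi_i]$ is bounded in $L^2(\Omega_0)$ and tends to zero in $L^2(\Omega_\pm)$. Hence $J_i$ is bounded in $L^2(U)$, and
\begin{align}\label{eq:jump}
J_i+\int_0^1\partial_\tau[\phi_i]\,d\tau\to0\quad\text{in }L^2(U).
\end{align}
We have $\|\nabla_\bz[\phi_i]\|\le C\|[\nabla\phi_i]\|$. So \eqref{eq:plus}, \eqref{eq:gradE} and \eqref{eq:budget} give $\limsup\|\nabla J_i\|_{L^2(U)}^2\le CD$. Along a subsequence, each $J_i$ converges weakly in $H^1(U)$ to some $\lambda_i$ with $\|\nabla\lambda_i\|^2_{L^2(U)}\le CD$. By \eqref{eq:minus} and \eqref{eq:plus}, $\sum_{i=1}^d\lambda_i=1$. By \eqref{eq:nodrop} and \eqref{eq:jump}, $\lambda_i=0$ for $i\in I_\rK$.

\emph{Step 5: the energy in $\Omega_0$.} The fields $P_i=\delta\int_0^1[\nabla\phi_i]\,d\tau$ are bounded in $L^2(U)$. By the chain rule,
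\[
P_i=\Big(\delta\nabla_\bz\int_0^1[\phi_i]\,d\tau,\ 0\Big)+\nu\int_0^1\partial_\tau[\phi_i]\,d\tau .
\]
The first term tends to zero in distributions. Indeed, $\int_0^1[\phi_i]d\tau-\int_1^2[\phi_i]d\tau$ is bounded in $L^2(U)$, and $\nabla_\bz\int_1^2[\phi_i]d\tau\to0$ in $L^2(U)$. By \eqref{eq:jump}, therefore, $P_i\rightharpoonup-\lambda_i\nu$ in $L^2(U)$.

From \eqref{eq:mongeG}, \eqref{eq:zero}, Jensen's inequality and the continuity of $\bG_i$ for $i\in I_\rM$, we get
\[
\sum_{i\in I_\rM}c_i^{-1}\|P_i\|^2_{\bG_i^{-1}}\le\|\nu\|^2_{\bB^{-1}}+o(1),
\]
with an error that tends to zero in $L^1(U)$. Integrate over any measurable subset of $U$ and use weak lower semicontinuity. This proves \eqref{eq:layer}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume {\rm(H)}, and let $(\bB,b)$ be a local pair.
\begin{itemize}
\item[(i)] If $\WFR^2_{\bB,b}\le\USOT$, then $\bB\le\bA_\rM$ and $b\le c_\rM$. These conditions are also sufficient if $m=1$ or $I_\rM=\{1\}$.
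\item[(ii)] Let $m\ge2$. Then $\WFR^2_{\bB,c_\rM}\le\USOT$ if and only if there is a probability vector $\lambda$, independent of $\bx$, such that $\bB(\bx)\le\bA_\lambda(\bx)$ for all $\bx\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take any admissible curve and fields in \eqref{eq:USOT}, and let $g=h_1$. For $i\in I_\rM$, define $\bu_i$ by $\bv_i\circ\bT_i=(\nabla\bT_i)\bu_i$. Since $\bT_i$ is injective, \eqref{eq:sync} gives $h_i\circ\bT_i=g$. Pulling back the test functions shows that each $(\rho,\bu_i,g)$ solves the continuity equation on $X$. The action is at least
\begin{align}\label{eq:pulled}
\int_0^1\!\!\int_X\Big(\alpha\sum_{i\in I_\rM}c_i\|\bu_i\|^2_{\bG_i}+\beta c_\rM g^2\Big)d\rho_tdt .
\end{align}
For constant $\lambda$, the triple $(\rho,\sum\lambda_i\bu_i,g)$ also solves the equation. By \eqref{eq:square}, $\WFR^2_{\bA_\lambda,c_\rM}\le\USOT$ in every dimension. This proves sufficiency in (ii), and in (i) when $I_\rM=\{1\}$.

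If $m=1$, every continuous function on $[0,1]\times X$ is a uniform limit of spatial derivatives of test functions. Subtracting two of the continuity equations then shows that all $\bu_i$ coincide $\rho_tdt$-a.e. So \eqref{eq:pulled} is at least $\WFR^2_{\bA_\rM,c_\rM}$.

\emph{Necessity in (i).} Apply Lemma \ref{lem:layer} to an affine $f$ whose graph passes through a given interior point $\bx$, with $U$ and $a$ arbitrarily small. If $\beta>0$, the inequality $D\ge0$ gives $b(\bx)\le c_\rM$. From \eqref{eq:layer} and $\bA_\lambda^{-1}\ge\bA_\rM^{-1}$ we get $\|\nu\|_{\bA_\rM^{-1}}\le\|\nu\|_{\bB^{-1}}$ at $\bx$. Multiples of the vectors $\nu$ are dense in $\bbR^m$, so $\bB(\bx)\le\bA_\rM(\bx)$. Both inequalities extend to $\partial X$ by continuity.

\emph{Necessity in (ii).} For $\bx\in X$ and $\bp\ne0$, let
\[
\Sigma(\bx,\bp)=\Big\{\lambda\in\bbR^{I_\rM}\ \Big|\ \sum\lambda_i=1,\ \ \bp^{\mathrm T}\bA_\lambda(\bx)^{-1}\bp\le\bp^{\mathrm T}\bB(\bx)^{-1}\bp\Big\}.
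\]
These sets lie in one compact set, and the defining inequality is closed in $(\lambda,\bx,\bp)$. We claim that every finite family $\Sigma(\bx_k,\bp_k)$ has a common point. By approximation we may assume that the $\bx_k$ are interior and that each $\bp_k$ has nonzero last coordinate. Since $m\ge2$, we may also assume that the projections $\bz_k$ are distinct.

Let $U'$ be the projection of the interior of $X$ to $\bbR^{m-1}$. Near each point of $U'$ there is an affine function with graph in the interior of $X$. Near $\bz_k$, choose the one whose graph passes through $\bx_k$ with normal $\bp_k$. Combine these functions by a partition of unity in which only the prescribed function is active near $\bz_k$. The resulting $f$ has its graph in the interior of $X$, by convexity. Choose an open convex $U$ that contains all $\bz_k$ and has closure in $U'$, and cut off $f$ outside a neighborhood of $\overline U$.

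Now $D=0$ in Lemma \ref{lem:layer}, so the functions $\lambda_i$ are constant. By continuity, \eqref{eq:layer} holds at every point of $U$. Hence the sets $\Sigma(\bx_k+(0,a),\bp_k)$ have a common point for almost every small $a$. Letting $a\to0$ proves the claim.

By compactness, some $\lambda$ belongs to all the sets $\Sigma(\bx,\bp)$, which means that $\bB\le\bA_\lambda$ on $X$. Replacing $\lambda_i$ by $|\lambda_i|/\sum_j|\lambda_j|$ does not increase any $\lambda_i^2$, and gives a probability vector.
\end{proof}

\begin{corollary}\label{cor:rigid}
Assume {\rm(H)} and $\beta>0$. There is a local pair with $\USOT=\WFR^2_{\bB,b}$ if and only if $I_\rK=\emptyset$ and one of the following holds:
\begin{itemize}
\item[(a)] $m=1$;
\item[(b)] $(\nabla\bT_i)^{\mathrm T}\nabla\bT_i=\gamma_i\bI$ for constants $\gamma_i>0$.
\end{itemize}
In these cases $(\bB,b)=(\bA,1)$.
\end{corollary}

\begin{proof}
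Suppose that equality holds. Theorems \ref{thm:upper} and \ref{thm:lower}(i) give $1\le b\le c_\rM$ and $\bA\le\bB\le\bA_\rM$. Hence $I_\rK=\emptyset$, $b=1$ and $\bB=\bA$. If $m\ge2$, Theorem \ref{thm:lower}(ii) gives $\bA_\lambda=\bA$ for a constant $\lambda$. Equality in \eqref{eq:square}, with all $\bu_i$ equal, forces $c_i\bG_i=\lambda_i\bA$ for every $i$. Since $\bG_1=\bI$, this is (b).

Conversely, Theorem \ref{thm:upper} gives $\USOT\le\WFR^2_{\bA,1}$. In case (a), the reverse inequality is Theorem \ref{thm:lower}(i). In case (b), it is Theorem \ref{thm:lower}(ii) with $\lambda_i=c_i\gamma_i/\sum_jc_j\gamma_j$.
\end{proof}

\begin{remark}
The curves in \cite{CWWZ} are assumed to have densities. The competitors in Lemma \ref{lem:separate} have bounded densities at all times. The necessary conditions in Theorem \ref{thm:lower}, and the resulting failure of $\USOT=\WFR^2_{\bA,1}$, therefore hold under that convention as well.
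\end{remark}

\section{Sharp Reductions between Two Spaces}

In this section $d=2$.

\subsection{Sharp Reduction in Monge Form}

Let $s_-$ be the minimum over $X$ of the smallest singular value of $\nabla\bT$, and let $s_+$ be the maximum over $X$ of the largest. Define
\begin{align}\label{eq:kappa}
\kappa=\frac{(c_1+c_2s_-s_+)^2}{(c_1+c_2s_-^2)(c_1+c_2s_+^2)}=1-\frac{c_1c_2(s_+-s_-)^2}{(c_1+c_2s_-^2)(c_1+c_2s_+^2)} .
\end{align}

\begin{corollary}\label{cor:monge}
Let $m\ge2$, let $\bT$ be any embedding, and let $\bA=c_1\bI+c_2(\nabla\bT)^{\mathrm T}\nabla\bT$. Then
\begin{align}\label{eq:monge}
\kappa\,\WFR^2_{\bA,1}\le\WFR^2_{\kappa\bA,1}\le\USOT\le\WFR^2_{\bA,1}.
\end{align}
For each $\bT$, $\alpha$ and $\beta$, the middle inequality fails if $\kappa$ is replaced by a larger number, and $(\bA,1)$ is the least local pair for which the last inequality holds.
\end{corollary}

\begin{proof}
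The first inequality holds because $\kappa\le1$. The statements about the last one are Theorem \ref{thm:upper}.

By Theorem \ref{thm:lower}(ii), $\WFR^2_{k\bA,1}\le\USOT$ exactly when $k\bA\le\bA_\lambda$ for some probability vector $\lambda$. Both matrices are diagonal in an eigenbasis of $\bG_2(\bx)$. For a singular value $s$, put $q=s\sqrt{c_2/c_1}$. The condition reads
\[
\frac1k\ge(1+q^2)\Big(\lambda_1^2+\frac{\lambda_2^2}{q^2}\Big)=1+\Big(\lambda_1q-\frac{\lambda_2}q\Big)^2 .
\]
The expression $\lambda_1q-\lambda_2/q$ increases with $q$, so only the extreme values $q_\pm$ matter. It also increases with $\lambda_1=1-\lambda_2$. Its largest absolute value is therefore least when its values at $q_-$ and $q_+$ are opposite, that is, when $\lambda_2=q_-q_+\lambda_1$. The least possible $1/k$ is
\[
1+\Big(\frac{q_+-q_-}{1+q_-q_+}\Big)^2=\frac{(1+q_-^2)(1+q_+^2)}{(1+q_-q_+)^2}=\frac1\kappa .\qedhere
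\]
\end{proof}

The gap can also be seen directly, with smooth positive densities and a linear map.

\begin{example}\label{ex:fourier}
Let $X=[0,\pi]^2$ and $\bT(\bx)=(s_-x_1,s_+x_2)$. For a vector $\bk$ of positive integers, put
\[
\sigma=\cos(k_1x_1)\cos(k_2x_2),\qquad\rho_t=1+t\eps\sigma,\qquad r=\frac{c_1}{\|\bk\|^2}+\frac{c_2}{\|\bk\|^2_{\bG_2^{-1}}} .
\]
Define fields by
\[
\rho_t\bu_i=\frac{\eps}{\alpha+\beta r}\,\frac{\bG_i^{-1}\nabla\sigma}{\|\bk\|^2_{\bG_i^{-1}}}\quad(i=1,2),\qquad\rho_tg=\frac{\eps r\sigma}{\alpha+\beta r}.
\]
Both triples $(\rho,\bu_i,g)$ solve the continuity equation with no flux through $\partial X$. So $\bv_1=\bu_1$, $\bv_2\circ\bT=(\nabla\bT)\bu_2$ and $h_1=h_2\circ\bT=g$ are admissible. Computing their action, and applying Lemma \ref{lem:short}(b) with $\phi$ a multiple of $\sigma$, we find
\begin{align*}
\limsup_{\eps\downarrow0}\frac{\USOT(\rho_0,\rho_1)}{\eps^2\|\sigma\|_{L^2}^2}&\le\frac1{\alpha/r+\beta},\\
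\liminf_{\eps\downarrow0}\frac{\WFR^2_{\bA,1}(\rho_0,\rho_1)}{\eps^2\|\sigma\|_{L^2}^2}&\ge\frac1{\alpha\|\bk\|^2_{\bA^{-1}}+\beta}.
\end{align*}
For $s_-=1$, $s_+=3$, $c_1=c_2=1/2$, $\alpha=\beta=1$ and $\bk=(1,1)$, the right sides are $7/17$ and $5/11$. Since $7/17<5/11$, this is a counterexample to \cite[Theorem 3.1]{CWWZ}.

For general parameters, let $\|\bk\|\to\infty$ with $k_2^2/k_1^2\to s_+/s_-$. The ratio of the right sides tends to $\kappa$. Thus, for these maps, the constant in $\kappa\,\WFR^2_{\bA,1}\le\USOT$ is also optimal.
\end{example}

\begin{remark}
The Monge solver of \cite{CWWZ} discretizes $\WFR^2_{\bA,1}$. For two endpoints and a time-independent embedding this is also, up to normalization, the constrained model of \cite{WZNC}. By \eqref{eq:monge}, the value of UnSyncOT is smaller by a fraction of at most $1-\kappa$, which is quadratic in $s_+-s_-$. For the test map $\bT(x,y)=(x,y,\sin2\pi x\sin2\pi y)$ of \cite{CWWZ} with $c_2=0.1$, we have $s_-=1$, $s_+^2=1+4\pi^2$ and $\kappa\approx0.48$.
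\end{remark}

\subsection{Sharp Reduction in Kantorovich Form}

\begin{corollary}\label{cor:kant}
Let $\beta>0$ and let $\cT_2$ be any kernel. A bound $\USOT\le c\,\WFR_X^2$ with finite $c$ holds if and only if $\cT_2$ is Lipschitz. The least constant is then
\[
c=\max\{1,c_1+c_2L^2\},\qquad L^2=\operatorname*{ess\,sup}_X\|\bG_2\| .
\]
If $\cT_2$ is Lipschitz and of Kantorovich form, then $\WFR^2_{\bB,b}\le\USOT$ if and only if $\bB\le c_1\bI$ and $b\le c_1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} to the pair $(c\bI,c)$, and Theorem \ref{thm:lower}(i) with $I_\rM=\{1\}$.
\end{proof}

So $\Lambda$ in \eqref{eq:old} can be replaced by a number computed from the kernel alone, and the resulting constant is optimal for every kernel. Theorem \ref{thm:upper} improves further on this whenever $(\bA,1)$ differs from $(c\bI,c)$ and $\bA$ is continuous. On the lower side, the term $c_1\WFR_X^2$ in \eqref{eq:old} is the greatest local bound.

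\begin{example}
Let $\pi_\bx$ be the law of $\bT(\bx)+N$, where $\bT$ is an embedding and $N$ has a compactly supported density. Constant fields are gradients, so $V_\bx\be=\nabla\bT(\bx)\be$ and $\bG_2=(\nabla\bT)^{\mathrm T}\nabla\bT$. The least local upper bound is the same as without noise. The greatest local lower bound is $c_1\WFR_X^2$, however small the noise is.
\end{example}

\begin{example}
Let $X=[0,1]$ and $\pi(x,\by)=(1-x)p_0(\by)+xp_1(\by)$, where $p_0,p_1$ are smooth probability densities with disjoint compact supports. Take $\psi$ equal to $j$ near the support of $p_j$. Then $\cT_2^*\psi(x)=x$, while $\cT_2^*\|\nabla\psi\|^2=0$. This smooth kernel is not Lipschitz, so it admits no local upper bound.
\end{example}

\section{Pure Transport Case ($\beta=0$): All Local Bounds}

Let $\beta=0$ and $\alpha=1$. Then $\USOT$ is the balanced problem $\mathrm{SOT}$ of \cite{CZ}, and $\WFR_{\bB,b}$ is the Benamou--Brenier distance $\mathrm{BB}_\bB$ with ground metric $\bB$. There is no growth weight, so the classification is complete on both sides.

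\begin{corollary}
Assume {\rm(H)} and $m\ge2$.
\begin{itemize}
\item[(i)] $\mathrm{SOT}\le\mathrm{BB}^2_\bB$ if and only if $\bB\ge\bA$ a.e.
\item[(ii)] $\mathrm{BB}^2_\bB\le\mathrm{SOT}$ if and only if $\bB\le\bA_\lambda$ for a constant probability vector $\lambda$.
\item[(iii)] For two spaces linked by any embedding, over distinct probability measures on $X$,
\[
\inf\frac{\mathrm{SOT}(\bar\rho_0,\bar\rho_1)}{\mathrm{BB}^2_\bA(\bar\rho_0,\bar\rho_1)}=\kappa,\qquad
\sup\frac{\mathrm{SOT}(\bar\rho_0,\bar\rho_1)}{\mathrm{BB}^2_\bA(\bar\rho_0,\bar\rho_1)}=1 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) are Theorems \ref{thm:upper} and \ref{thm:lower}(ii). For (iii), note that $\mathrm{BB}^2_{k\bA}=k\,\mathrm{BB}^2_\bA$, that both problems scale linearly with the mass, and that both are infinite for unequal masses. Now apply Corollary \ref{cor:monge}.
\end{proof}

In particular, for $m\ge2$ the balanced reduction \cite[Theorem 3.1]{CZ} holds exactly when $s_-=s_+$.

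\section{Conclusion and Discussion}

UnSyncOT has an exact single-space formulation for every continuous kernel. That formulation is usually nonlocal, even in Monge form, because each space selects its own velocity. The local upper bounds are determined by the Wasserstein information matrices of the kernels. In dimension at least two, the local lower bounds with maximal growth weight all come from averaging the velocities of the Monge spaces with constant weights.

Some cases remain open. Suppose that $\beta>0$, $m\ge2$, and some secondary space is of Monge form. For growth weights below $c_\rM$, Lemma \ref{lem:layer} gives necessary conditions in which $\lambda$ may vary in space, but we have no characterization. Accordingly, we have not shown that the constant in $\kappa\,\WFR^2_{\bA,1}\le\USOT$ is optimal for each nonlinear embedding when $\beta>0$, although the constant in $\WFR^2_{\kappa\bA,1}\le\USOT$ is. We have also not treated unbounded domains, or lower bounds for kernels outside (H), such as noninjective maps.

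\end{document}
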